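# NEWTON'S METHOD UNDER VERTGEIM-TYPE CONDITIONS: NEAR THE LIPSCHITZ CASE THE "TERRA INCOGNITA" IS THINNER THAN ANY POWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in arbitrary Banach spaces. The derivative is assumed to satisfy a center-Hölder and a Hölder condition on the closure of the ball where the first condition guarantees invertibility. A parameter $\mu$ measures how far these conditions are from those of Kantorovich. The known majorizing sequences require the first step to stay below the solvability threshold by a margin proportional to $\mu$. We prove that a margin $\mu^q$ suffices for every $q$, provided that $\mu$ is small in terms of $q$ alone. In particular, as the Hölder exponent $\lambda$ tends to $1$, the gap between the convergence regions of Newton's method and the modified Newton method is $O((1-\lambda)^q)$ for every $q$. Two examples show that the margin cannot be removed.

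*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* Newton's method, Banach space, Hölder continuity, semilocal convergence, majorizing sequence.

## 1. Introduction

Our subject is the approximation of a locally unique solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a Fréchet-differentiable operator from an open subset $D$ of a Banach space $X$ into a Banach space $Y$, and $F'$ is Hölder continuous. Integral and differential equations with power nonlinearities lead to such problems. The two classical iterations are Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0) \tag{1.2}$$

and the modified Newton method

$$y_{n+1}=y_n-F'(x_0)^{-1}F(y_n),\qquad y_0=x_0. \tag{1.3}$$

In Kantorovich's Lipschitz setting [9], one condition guarantees solvability and the convergence of both methods. In the Hölder setting, method (1.3) still converges up to the solvability threshold [13], but the criteria for (1.2) in [1], [2], [4]–[6], [11] stop short of it. The region in between is called the "terra incognita" [4].

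In Section 2 we show that, in all Banach spaces, the part of this region where (1.2) can fail shrinks faster than any power of the distance to Kantorovich's setting. The criterion of Argyros [1, Theorem 8] leaves a gap at least proportional to that distance. Our result is asymptotic and gives no improvement far from the Lipschitz case. Section 3 shows that some gap does remain.

## 2. Semilocal convergence analysis for method (1.2)

We first recall the setting and the earlier results. Let $F'(x_0)^{-1}\in L(Y,X)$, let $\ell_0,\ell,\eta>0$ and $0<\lambda\le\lambda_0\le1$, and put $R=\ell_0^{-1/\lambda_0}$. Write $U(x,r)$ for an open ball. Assume that $\overline U(x_0,R)\subseteq D$ and that, for $x,y\in\overline U(x_0,R)$,

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|^{\lambda_0}, \tag{2.1}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|^{\lambda}, \tag{2.2}$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta. \tag{2.3}$$

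The function $\psi(t)=\eta-t+\ell_0t^{1+\lambda_0}/(1+\lambda_0)$ has a zero $r^*\in(0,R]$ exactly when

$$\frac\eta R\le\eta_{\rm exi}:=\frac{\lambda_0}{1+\lambda_0}. \tag{2.4}$$

In that case method (1.3) converges [13], [1, Theorem 4]. Beyond (2.4), even a scalar equation may have no solution in the ball.

Vertgeim's condition for method (1.2) was weakened in turn by Lysenko [11], De Pascale and Zabreiko [6], and Cianciaruso and De Pascale [4], [5]. Argyros used both (2.1) and (2.2) in the sequence

$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^{1+\lambda}}{(1+\lambda)(1-\ell_0t_{n+1}^{\lambda_0})}. \tag{2.5}$$

**Theorem 1** ([1, Theorem 8]). *If $t_n<R$ for all $n$, then method (1.2) converges to a solution $x^*$ of (1.1), and $\|x_n-x^*\|\le t^*-t_n$, where $t^*=\lim t_n$.*

In [1], conditions (2.1) and (2.2) are needed only on a ball containing $\overline U(x_0,t^*)$. Later refinements use the center constant in the computation of $t_2$ [3], or measure $\ell$ on a restricted domain [2].

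We now turn to our result. Define

$$K=\max\{1,\ell R^\lambda\},\qquad \mu=(K-1)+(1-\lambda). \tag{2.6}$$

If $\lambda_0=\lambda$ and $\ell_0\le\ell$, then $K=\ell/\ell_0$. Kantorovich's theorem covers the case $\mu=0$.

Sequence (2.5) amplifies a small excess in the step lengths by a constant factor at every step. To avoid this, we enclose the Newton sequence between two nearby Newton sequences that start later and have accumulated less excess.

The order relation used for this is modelled on the monotone theory of Newton's method [12]. Our regular points are approximate versions of the invariant regions of Ferreira and Svaiter [8], and the later starting points lie on the classical Newton homotopy [12]. The idea that Newton sequences forget their starting points was suggested by their description through Strahler numbers of trees [7] and by the limit theory of these numbers [10]. No result of these works is needed in the proofs.

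### Normalization and notation

Replace $F$ by $x\mapsto R^{-1}F'(x_0)^{-1}F(x_0+Rx)$. Then $x_0=0$, $F'(0)=I$ and $R=\ell_0=1$, and (2.2) holds with the constant $K$.

In Lemmas 2–6 we consider an arbitrary sequence of normalized problems satisfying (2.4), with $\mu>0$ and $\mu\to0$. The spaces may vary. All objects depend on the problem unless they are called fixed. The symbols $o$ and $O$ refer to this sequence, and assertions are made for all but finitely many of its members. The letter $C$ denotes absolute constants. Set

$$L=\log(1/\mu),\qquad k=Ke^{\mu L^2}/\lambda,\qquad\text{so that}\qquad k-1=e^{-L+o(L)}.$$

For $x,y\in U(0,1)$ and $u\in X$, put

$$Nx=x-F'(x)^{-1}F(x),\quad T_x(u)=F(x)+F'(x)(u-x),\quad [x,y]=\int_0^1F'(x+t(y-x))\,dt.$$

Since $t^{\lambda_0}\le1-\lambda_0(1-t)$, condition (2.1) and the Banach lemma give

$$\|[x,y]^{-1}\|\le\frac{2k}{2-\|x\|-\|y\|},\qquad \|F'(x)^{-1}\|\le\frac{k}{1-\|x\|}. \tag{2.7}$$

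If $s\ge\max\{\|x-y\|,e^{-L^2}\}$, then $Ks^\lambda\le\lambda ks$. Hence (2.2) gives

$$\|F'(x)-F'(y)\|\le ks,\qquad\|F'(x)-[x,y]\|\le ks/2, \tag{2.8}$$

$$\|T_y(u)-T_x(u)\|\le ks\,(s/2+\|u-y\|). \tag{2.9}$$

For (2.9) we used $T_y(u)-T_x(u)=F(y)-T_x(y)+(F'(y)-F'(x))(u-y)$.

A *marked point* is a point $a\in X$ together with a number $\bar a\in(0,1]$, called its *level*. We require $\bar a\ge e^{-O(L)}$. The iterate $a_i=N^ia$ is given the level $\bar a_i=2^{-i}\bar a$, and only $O(L)$ iterates are considered. We write

$$a\preceq_\theta b\qquad\text{if}\qquad \bar b\le\bar a\quad\text{and}\quad\|b-a\|\le\bar a-\bar b+\theta\bar a.$$

We call $a$ *$\theta$-regular* if $\|a\|\le1-(1-\theta)\bar a$ and $a\preceq_\theta Na$.

The number $\theta$ is called the *tolerance*, and we always take $\theta\ge k-1$. Consequently every distance bound $s$ that we insert in (2.8) or (2.9) exceeds $e^{-L^2}$. Note that tolerances add along a chain $a\preceq b\preceq c$.

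**Lemma 2.** *There is a $(k-1)$-regular point of every level.*

*Proof.* Let $\bar z=1-r$, and define $\tau\in[0,1]$ by $\tau\eta_{\rm exi}=\int_r^1(1-t^{\lambda_0})\,dt$. On $\overline U(0,r)$, the map $x\mapsto x-F(x)+\tau F(0)$ has Lipschitz constant $r^{\lambda_0}<1$. Its values have norm at most

$$(1-\tau)\eta_{\rm exi}+\frac{r^{1+\lambda_0}}{1+\lambda_0}=r.$$

So it has a fixed point $z$, and $\|F(z)\|\le\tau\eta_{\rm exi}\le\bar z^2/2$. By (2.7), $\|Nz-z\|\le k\bar z/2$. □

**Lemma 3.** *Let $a$ be $\theta$-regular, where $\theta$ is smaller than a suitable absolute constant.*

*(a) The point $a_1$ is $C\theta$-regular, and $\|F(a_1)\|\le(1+C\theta)\bar a_1^2/2$.*

*(b) If $a\preceq_\theta b\preceq_\theta a_1$, then $b$ is $C\theta$-regular.*

*(c) Let $a_i$ and $b_i$ be $\theta$-regular for $0\le i<n$, where $1\le n\le1/\theta$. If $\|a-b\|\le s$ and $s\ge e^{-O(L)}$, then*

$$\|a_n-b_n\|\le(1+Cn\theta)2^{-n}s.$$

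*In particular, $a\preceq_\theta b$ implies $a_n\preceq_{Cn\theta}b_n$.*

*Proof.* (a) We have $\|a_1\|\le1-(1-4\theta)\bar a_1$. By (2.8), $\|F(a_1)\|\le k(1+2\theta)^2\bar a_1^2/2$. Now apply (2.7).

(b) Here $\bar a/2\le\bar b\le\bar a$ and $\|b\|\le1-\bar b+2\theta\bar a$. Since $F'(b)(b_1-a_1)=T_a(a_1)-T_b(a_1)$, estimates (2.7) and (2.9) give

$$\|b_1-a_1\|\le\frac{k^2(\bar a-\bar b+\theta\bar a)(\bar b/2+2\theta\bar a)}{\bar b-2\theta\bar a}\le\frac{\bar a-\bar b}2+C\theta\bar b.$$

Adding $\|a_1-b\|\le\bar b-\bar a/2+\theta\bar b$ proves the claim.

(c) The equality $[a,b](b-a)=F(b)-F(a)$ implies

$$[a,b](b_1-a_1)=(F'(a)-[a,b])(a_1-a)+([a,b]-F'(b))(b_1-b).$$

Therefore

$$\|b_1-a_1\|\le k^2s\,\frac{\|a_1-a\|+\|b_1-b\|}{2-\|a\|-\|b\|}\le k^2\,\frac{1+2\theta}{1-\theta}\cdot\frac s2.$$

Iterating this estimate gives (c). □

The next lemma takes a common upper bound of two Newton sequences and pulls it back toward the sequence with the smaller level.

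**Lemma 4.** *Let $\bar b\le\bar a$, $a\preceq_\theta y$ and $b\preceq_\theta y\preceq_\theta b_1$. Let $a_i,b_i,y_i$ be $\theta$-regular for $0\le i\le n$, where $n\ge1$. Put*

$$p=\bar b/\bar a,\qquad\kappa=1-\bar y/\bar a,\qquad\theta'=n^3e^{3\kappa n}\theta.$$

*If $\theta'$ is smaller than a suitable absolute constant, there is a $C\theta'$-regular point $w$ such that*

$$a_n\preceq_{C\theta'}w,\qquad b_n\preceq_{C\theta'}w\preceq_{C\theta'}b_{n+1},\qquad1-\bar w/\bar b_n\le\min\{p^n,1/n\}.$$

*Proof.* By Lemma 3(c), the three assumed relations hold for the $i$-th iterates, $i\le n$, with tolerance $\Theta=Cn\theta$. Starting from $w^0=y$ and $E_0=\Theta$, we construct marked points $w^i$ with $\bar y_i\le\bar w^i\le\bar b_i$ and

$$\begin{aligned}
\|w^i-a_i\|&\le\bar a_i-\bar w^i+E_i\bar a_i,\\
\|w^i-b_i\|&\le\bar b_i-\bar w^i+E_i\bar b_i,\\
\|y_i-w^i\|&\le\bar w^i-\bar y_i+E_i\bar b_i.
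\end{aligned} \tag{2.10}$$

Suppose this holds for some $i<n$ with $E_i\le1/4$. Drop the index $i$ and write $c=Nb$. Since $\bar w\ge\bar y\ge\bar b/2$, the second inequality shows that $\|w\|<1$. Passing through $y$ gives

$$\|c-w\|\le\bar w-\bar b/2+(E+\Theta)\bar b. \tag{2.11}$$

Define the next marked point by

$$w'=c-F'(a)^{-1}T_w(c),\qquad\bar w'=\frac{\bar b}2-\frac{(\bar b-\bar w)\bar w}{2\bar a}.$$

From $T_x(c)=F'(x)(c-Nx)$ we obtain

$$\begin{aligned}
F'(a)(w'-Na)&=T_a(c)-T_w(c),\\
F'(a)(w'-Nb)&=T_b(c)-T_w(c),\\
F'(a)(Ny-w')&=T_w(c)-T_y(c)+(F'(a)-F'(y))(Ny-Nb).
\end{aligned}$$

Put $\rho=k^2/((1-\theta)\bar a)$. By (2.7)–(2.11),

$$\begin{aligned}
\|w'-Na\|&\le\rho(\bar a-\bar w+E\bar a)\Big(\frac{\bar a+\bar w-\bar b}2+(\tfrac32E+\Theta)\bar a\Big),\\
\|w'-Nb\|&\le\rho(\bar b-\bar w+E\bar b)\Big(\frac{\bar w}2+(\tfrac32E+\Theta)\bar b\Big),\\
\|Ny-w'\|&\le\rho(\bar w-\bar y+E\bar b)\Big(\frac{\bar w+\bar y-\bar b}2+(\tfrac12E+\Theta)\bar b\Big)+\rho(\bar a-\bar y+\Theta\bar a)\frac{\bar b-\bar y+\Theta\bar b}2.
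\end{aligned}$$

For $E=\Theta=0$ and $\rho=1/\bar a$, the right-hand sides equal $\bar a/2-\bar w'$, $\bar b/2-\bar w'$ and $\bar w'-\bar y/2$. They are nonnegative, so $\bar y/2\le\bar w'\le\bar b/2$.

Any two of the levels $\bar a,\bar b,\bar w,\bar y$ differ by at most $\kappa\bar a$. Thus, for $\Theta=0$ and $\rho=1/\bar a$, the terms linear in $E$ are at most $(1+3\kappa)E\bar a/2$ in the first line and $(1+3\kappa)E\bar b/2$ in the other two. Since $\rho\le(1+C\Theta)/\bar a$, (2.10) holds at the next index with

$$E_{i+1}=(1+3\kappa)E_i+C(E_i^2+\Theta).$$

As long as $CE_i\le1/n$, this recursion gives $E_{i+1}\le C'n\Theta e^{3\kappa n}\le C''\theta'/n$, with absolute constants $C',C''$. For small $\theta'$ the construction therefore continues up to $i=n$. The order relations for $w=w^n$ follow from (2.10) and (2.11), and its regularity follows from Lemma 3(b).

Finally, $g_i=1-\bar w^i/\bar b_i$ satisfies $g_0\le1/2$ and $g_{i+1}=pg_i(1-g_i)$. Hence $g_n\le\min\{p^n,1/n\}$. □

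For fixed $\beta\in(0,1]$, call a quantity *$\beta$-small* if it is at most $e^{-\beta L+o(L)}$. This property survives multiplication by $e^{o(L)}$. Call a quantity *negligible* if it is $O(L^{-j})$ for every fixed $j$. For fixed $A>0$, consider the following statement.

> **P(A).** For all fixed $\beta\in(0,1]$ and $\sigma\in(0,A\beta)$: if a marked point $a$ is regular with $\beta$-small tolerance, then its iterates $a_i$, $0\le i\le\sigma L$, exist and are regular with a common negligible tolerance.

If $C_0>1$ is the constant of Lemma 3(a), then P($A_0$) holds with $A_0=1/\log C_0$.

**Lemma 5.** *Assume P(A). Fix $\beta\in(0,1]$, $\sigma\in(0,A\beta)$ and $t>0$, and put*

$$\nu=\frac{t\log L}{L},\qquad n=\lfloor\sigma L\rfloor.$$

*If $a$ and $b$ are regular with $\beta$-small tolerance and $\bar b=(1-\nu)\bar a$, then $a_n\preceq b_n$ with tolerance $L^{-t\sigma+o(1)}$.*

No relation between the positions of $a$ and $b$ is assumed here.

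*Proof.* Put $m=\lceil L^{2/3}\rceil$ and $h=\lceil\log^2L\rceil$, so that $mh=o(L)$. By Lemma 3(a), the first $3mh$ iterates of $a$ and $b$ are $\theta$-regular for a common $\beta$-small $\theta$.

*Step 1: a distant iterate of $b$ lies above $a_1$.* We have

$$[a_1,b_i](b_{i+1}-a_1)=-F(a_1)+([a_1,b_i]-F'(b_i))(b_{i+1}-b_i).$$

If $a_1\preceq_{E_i}b_i$ and $1\le i\le m$, then (2.7), (2.8) and Lemma 3(a) give

$$\begin{aligned}
\|b_{i+1}-a_1\|&\le(1+C\theta)\frac{\bar a_1^2+(\bar a_1-\bar b_i+E_i\bar a_1)\bar b_i/2}{\bar a_1+\bar b_i}\\
&\le(1+C\theta)\big(\bar a_1-\bar b_{i+1}+2^{-i}E_i\bar a_1\big).
\end{aligned}$$

So we may take $E_1=2/\bar a_1=e^{O(L)}$ and $E_{i+1}=2^{1-i}E_i+C\theta$. It follows that $a_1\preceq b_{m+1}$ with tolerance at most $2^{-m(m-1)/2}E_1+Cm\theta$, which is $\beta$-small.

*Step 2: reducing the difference of indices from $m$ to $1$.* Put $n_i=1+(m-i)(h+1)$. For $i=m,m-1,\dots,1$ we construct a $\theta_i$-regular point $c^i$ such that

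$$a_{n_i}\preceq_{\theta_i}c^i,\qquad\|c^i-b_{n_i+i}\|\le\zeta_i\bar b_{n_i+i},\qquad1-\zeta_i\le\bar c^i/\bar b_{n_i+i}\le1. \tag{2.12}$$

Here $\theta_i=e^{Ch(m-i)}\theta_m$ and $\zeta_i=(m-i+1)2^{1-h}$.

By Step 1 we can take $c^m=b_{m+1}$ with a $\beta$-small $\theta_m\ge\theta$. Then $\theta_1$ is $\beta$-small and $\zeta_1$ is negligible.

Suppose that $c=c^i$ is given and $i\ge2$. By Lemma 3, $a_{n_i+1}\preceq_{C\theta_i}c_1$, and $c_0,\dots,c_{h+1}$ are $C_0^{h+1}\theta_i$-regular. Apply Lemma 4 to the triple $(a_{n_i+1},c,c_1)$ for $h$ steps, and let $c^{i-1}$ be the resulting point. For a sufficiently large absolute constant in the definition of $\theta_i$, this point is $\theta_{i-1}$-regular and satisfies the first relation in (2.12).

In this application $p\le2^{1-i}\le1/2$, so

$$\|c^{i-1}-c_h\|\le(2^{-h}+\theta_{i-1})\bar c_h,\qquad1-2^{-h}\le\bar c^{i-1}/\bar c_h\le1.$$

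Also, Lemma 3(c) gives $\|c_h-b_{n_i+i+h}\|\le(\zeta_i+\theta_{i-1})\bar b_{n_i+i+h}$. Since $n_i+i+h=n_{i-1}+i-1$ and $\theta_1=o(2^{-h})$, the rest of (2.12) follows for $i-1$.

Now put $j=n_1+1=o(L)$, $u=a_j$ and $v=c^1$. Then $u\preceq v_1$ with $\beta$-small tolerance, and $1-2\nu\le\bar v/\bar u\le1-\nu$. In both position and level, $v$ differs from $b_j$ by at most $\zeta_1\bar b_j$.

*Step 3: a nearby upper bound.* Apply Lemma 4 to $(u,v,v_1)$ for $r=\lceil1/\nu\rceil=o(L)$ steps. It gives a regular point $y$ with

$$u_r\preceq y,\qquad v_r\preceq y\preceq v_{r+1},\qquad\bar y\ge(1-\nu)\bar v_r\ge(1-3\nu)\bar u_r.$$

All tolerances are still $\beta$-small.

*Step 4: the remaining steps.* By P(A), the first $n$ iterates of $u_r$, $v_r$, $y$ and $b$ are regular with negligible tolerance. Apply Lemma 4 to $(u_r,v_r,y)$ for $n'=n-j-r$ steps. Now $\kappa\le3\nu$, so $(n')^3e^{3\kappa n'}=L^{O(1)}$ and the resulting tolerances are negligible. We obtain $w$ with $a_n\preceq w$, $v_{n-j}\preceq w$ and

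$$1-\bar w/\bar v_{n-j}\le(1-\nu)^{n'}=L^{-t\sigma+o(1)}.$$

By Lemma 3(c), $\|v_{n-j}-b_n\|\le2\zeta_1\bar b_n$. Hence $w$ and $b_n$ differ in both position and level by at most $L^{-t\sigma+o(1)}\bar b_n$. Together with $a_n\preceq w$, this proves the lemma. □

**Lemma 6.** *P(A) holds for every fixed $A>0$.*

*Proof.* We begin with a one-step estimate. Let $\nu$ be small, and let $z,u,y$ be marked points with $\bar u=(1-\nu)\bar z$ and $\bar y=(1-\nu)\bar u$. Suppose that $E\le\nu$, that $z$ and $y$ are $E$-regular, and that

$$z\preceq_Eu\preceq_Ey\preceq_Ez_1.$$

By Lemma 3(b), $u$ is $CE$-regular. Apply Lemma 3(c) to the pairs $(z,u)$ and $(u,y)$. Since $(1+CE)(\nu+E)\le\nu+(1+2C\nu)E$, we obtain

$$z_1\preceq_{E'}u_1\preceq_{E'}y_1,\qquad E'=(1+C_1\nu)E, \tag{2.13}$$

with an absolute constant $C_1\ge1$.

Put $\gamma=A_0/(8C_1)$. It suffices to show that P(A) implies P($A+\gamma$).

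Let $a$ be regular with $\beta$-small tolerance, and put $l=\lceil\gamma\beta L\rceil$ and $u=a_l$. By Lemma 3(a), the points $a_0,\dots,a_l$ are regular with $\beta'$-small tolerance, where $\beta'=\beta(1-1/(8C_1))$. Set

$$\sigma=A\beta\Big(1-\frac1{4C_1}\Big)<A\beta',\qquad n=\lfloor\sigma L\rfloor,$$

and fix any $\sigma'\in(\sigma,A\beta)$. By P(A), the points $u_0,\dots,u_n$ are regular with negligible tolerance.

Fix $t$ with $tA\beta>2$, and put $\nu=t\log L/L$. Lemma 2 supplies a $(k-1)$-regular point $z$ of level $\bar u/(1-\nu)$. Define

$$y=z+\tau(z_1-z),\qquad\bar y=(1-\tau/2)\bar z,\qquad\text{where}\quad1-\tau/2=(1-\nu)^2.$$

Then $z\preceq y\preceq z_1$ with tolerance $C(k-1)$, so $y$ is $C(k-1)$-regular by Lemma 3(b). By P(A) and Lemma 3(c), for $i\le\sigma'L$ the points $z_i,y_i$ are regular and $y_i\preceq z_{i+1}$, all with a common negligible tolerance.

Lemma 5, applied with $\beta'$ to the pairs $(z,u)$ and $(u,y)$, gives

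$$z_n\preceq_Eu_n\preceq_Ey_n,\qquad E=L^{-t\sigma+o(1)}.$$

Now iterate (2.13) up to the index $\lfloor\sigma'L\rfloor$. The tolerance never exceeds

$$L^{-t\sigma+C_1t(\sigma'-\sigma)+o(1)}\le L^{-tA\beta/2+o(1)}.$$

This is less than $\nu$, so the one-step estimate applies throughout. Thus $u_i$ is regular with tolerance $L^{-tA\beta/2+o(1)}$ for $n\le i\le\sigma'L$.

The points $u_i$ do not depend on $t$, which can be taken arbitrarily large. So they are regular with negligible tolerance. This covers all $a_i$ with $i\le(\gamma\beta+\sigma')L$, and P($A+\gamma$) follows. □

We can now prove the main semilocal convergence theorem, stated in the original variables.

**Theorem 7.** *For every $q\ge1$ there is $\mu_q>0$, depending only on $q$, with the following property. Let $X$ and $Y$ be Banach spaces, let (2.1)–(2.3) hold on $\overline U(x_0,R)\subseteq D$ with $R=\ell_0^{-1/\lambda_0}$, and let $\mu$ be given by (2.6). Suppose that*

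$$0<\mu\le\mu_q\qquad\text{and}\qquad\frac\eta R\le\frac{\lambda_0}{1+\lambda_0}-\mu^q. \tag{2.14}$$

*Then method (1.2) is well defined, stays in $U(x_0,R)$, and converges to a point $x^*\in\overline U(x_0,r^*)$, which is the only solution of (1.1) in $\overline U(x_0,R)$. For all $n\ge0$,*

$$\|x_n-x^*\|\le2^{1-n}R, \tag{2.15}$$

$$\|x_{n+1}-x^*\|\le\frac{\ell\|x_n-x^*\|^{1+\lambda}}{(1+\lambda)(1-\ell_0\|x_n-x_0\|^{\lambda_0})}. \tag{2.16}$$

*In particular, the order of convergence is at least $1+\lambda$.*

*Proof.* Suppose that no such $\mu_q$ exists. Then there is a sequence of normalized problems with $\mu\to0$ and $\eta\le\eta_{\rm exi}-\mu^q$, for each of which the conclusion fails. We show that it holds for all but finitely many of them.

Put $\varrho=1-r^*$. Then

$$\mu^q\le\eta_{\rm exi}-\eta=\int_{r^*}^1(1-t^{\lambda_0})\,dt\le\varrho^2/2.$$

The map $x\mapsto x-F(x)$ is a contraction of $\overline U(0,r^*)$ into itself, so $F$ has a zero $x^*$ there. By (2.1), $[x^*,x]$ is invertible whenever $\|x\|\le1$, which gives uniqueness. The identity

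$$F'(x)(Nx-x^*)=F(x^*)-T_x(x^*)$$

gives (2.16) for every iterate in $U(0,1)$.

Since $\eta\le1/2$, the origin with level $1$ is $(k-1)$-regular. Let $n_0=\lceil2qL\rceil$. By Lemma 6, the iterates $x_0,\dots,x_{n_0}$ exist and are regular with negligible tolerance. For $1\le n\le n_0$, Lemma 3(a) and (2.7) give

$$\|x_n-x^*\|\le\frac{2k\|F(x_n)\|}{1-\|x_n\|}\le(1+o(1))2^{-n}.$$

Thus (2.15) holds for $n\le n_0$, the case $n=0$ being trivial. Moreover,

$$2^{1-n_0}\le2\mu^{2q\log2}\le\varrho^2/16.$$

We may assume that $\lambda\ge1/2$ and $K\le\lambda_0(1+\lambda)$. If $s=\|x_n-x^*\|\le\varrho^2/16$, then $1-\|x_n\|\ge\varrho/2$, and (2.16) yields

$$\|x_{n+1}-x^*\|\le2s^{3/2}/\varrho\le s/2.$$

By induction, all later iterates exist, lie in $U(0,1)$ and satisfy (2.15). This is the required contradiction. □

We next compare (2.14) with the hypothesis of Theorem 1.

**Proposition 8.** *Let $\ell R^\lambda\ge1$ and $\eta\ge R/4$. If sequence (2.5) satisfies $t_n<R$ for all $n$, then*

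$$\frac\eta R\le\frac{\lambda_0}{1+\lambda_0}-\frac{\mu}{2048}.$$

*The same holds if $t_2$ is computed with $\ell_0,\lambda_0$ in place of $\ell,\lambda$.*

*Proof.* Normalize, so that $\ell=K$. Put $S_n=(1-t_n^{\lambda_0})(t_{n+1}-t_n)-\psi(t_n)$. In both versions $S_1\ge0$ and $t_2-t_1\ge\eta^2/2\ge1/32$. For $n\ge1$,

$$S_{n+1}-S_n=\int_0^{t_{n+1}-t_n}\big[Ks^\lambda-(t_n+s)^{\lambda_0}+t_n^{\lambda_0}\big]\,ds,$$

and the integrand is nonnegative. For $n=1$ and $s\le1/32$ it is at least

$$\eta^{\lambda-1}s\big[K(\eta/s)^{1-\lambda}-1\big]\ge s\,[K(2-\lambda)-1]\ge\mu s.$$

Hence $\mu/2048\le\lim S_n=-\psi(t^*)\le-\psi(1)=\eta_{\rm exi}-\eta$. □

**Remark 9.** (a) *The Hölder case.* Let $\lambda_0=\lambda$ and $\ell_0=\ell$, so that $\mu=1-\lambda$. Let $h^*(\lambda)$ be the supremum of the numbers $h$ such that (2.1)–(2.3) and $\ell\eta^\lambda\le h$ guarantee convergence of (1.2) to a solution in all Banach spaces. Theorem 7 and Example 10 below give

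$$0<\Big(\frac\lambda{1+\lambda}\Big)^\lambda-h^*(\lambda)=O\big((1-\lambda)^q\big)\qquad(\lambda\uparrow1)$$

for every $q$. By Proposition 8, Theorem 1 leaves a gap of at least a constant times $1-\lambda$.

(b) *The Lipschitz case.* Let $\lambda_0=\lambda=1$ and $\ell=(1+\mu)\ell_0$ with $0<\mu\le\mu_q$. Then $\ell_0\eta\le\frac12-\mu^q$ suffices for convergence.

(c) We have not computed $\mu_q$, and we do not know the exact order of the smallest admissible margin.

## 3. Examples

The following examples show that the term $\mu^q$ in (2.14) cannot be deleted in either case of Remark 9.

**Example 10.** Let $X=Y=\mathbb R$, $x_0=0$, $\lambda_0=\lambda\in(0,1)$ and $\ell_0=\ell=1$. Put

$$\epsilon=(\lambda/32)^{1/(1-\lambda)},\qquad\eta=\frac\lambda{1+\lambda}-\frac{\lambda\epsilon^2}{16},\qquad g(t)=\max\{1-|t|^\lambda,0\}.$$

On $[0,1]$ the function $g$ is convex, and $\lambda(1-t)\le g(t)\le1-t$. The Newton iterates of $-\eta+\int_0^tg$ increase to $r^*>1-\epsilon$, and each step covers at most half of the distance to $1$.

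Let $a$ be the first iterate with $1-a\le\epsilon$, and let $b=a+d$ be the next one. Then $1-a>\epsilon/2$ and $\lambda(1-a)/4\le d\le\epsilon$. Hence $d^\lambda\ge d\epsilon^{\lambda-1}\ge8(1-a)$.

McShane's extension

$$g_1(t)=\inf_{s\notin(a,b)}\big(g(s)+|t-s|^\lambda\big)$$

has Hölder constant $1$ and equals $g$ outside $(a,b)$. On $(a,b)$ it is at least $\min\{t-a,b-t\}^\lambda$, so

$$\int_a^bg_1\ge\frac{d^{1+\lambda}}4\ge(g(a)+g(b))d>\int_a^bg.$$

Some convex combination $\tilde g$ of $g$ and $g_1$ therefore has integral $(g(a)+g(b))d$ over $(a,b)$. The function $F(t)=-\eta+\int_0^t\tilde g$ satisfies (2.1)–(2.3), and $F(a)=-g(a)d$, $F(b)=g(b)d$. Its Newton sequence reaches $a$ and then alternates between $a$ and $b$.

**Example 11.** Let $X=\mathbb R^3\times\mathbb C$, regarded as a real space with norm $\|(p,w)\|=\max\{\|p\|_1,|w|\}$. For every $\mu\in(0,1]$ we construct a smooth $F:X\to X$ with $x_0=0$, $\lambda=\lambda_0=\ell_0=1$, $\ell=1+\mu$ and $\eta=1/2$ for which method (1.2) fails. It has the form

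$$F(p,w)=(p-P(p),\,w-Q(p,w)).$$

*The first component.* Let $f,g$ be smooth nondecreasing functions that vanish on $(-\infty,0]$ and satisfy $|f''|,|g''|\le\mu/4$. With $\Sigma=p_1+p_2+p_3$, put

$$P(p)=\Big(\frac{1+\Sigma^2}2-f(\Sigma)-g(p_2),\ f(\Sigma),\ g(p_2)\Big).$$

Each column of $P'(p)$ has norm $|\Sigma-s|+s$ for some $s$ with $0\le s\le\sum_i\max\{p_i,0\}$. Thus $\|P'(p)\|\le\|p\|_1$. Also, $P'$ has Lipschitz constant at most $1+\mu$.

The Newton iterates $p^n$ for $p=P(p)$ satisfy $\Sigma_n=1-2^{-n}$ and

$$p_2^{n+1}=f(\Sigma_n)+2^{-n-1}f'(\Sigma_n),\qquad p_3^{n+1}=g(p_2^n)+g'(p_2^n)(p_2^{n+1}-p_2^n).$$

Choose $f'$ supported in $[7/16,9/16]$, with a positive maximum at $1/2$. Then $0<p_2^3<p_2^2$. Choose $g'$ supported in the interval of length $p_2^2-p_2^3$ centered at $p_2^2$, with a positive maximum at the center. Then $p_3^3<0$, and so $\|p^3\|_1>7/8$.

*The second component.* Let $\delta\in\mathbb C$ be small, and let $w_3$ be the third Newton iterate from $0$ for $w=(1+w^2)/2-\delta$. For numbers $\xi_4,\dots,\xi_m$ chosen below, put $w_n=1-2^{-n}\xi_n$. For $3\le n<m$, put

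$$\beta_n=(1-w_n)(w_{n+1}-w_n)-\tfrac12(1-w_n)^2+\delta.$$

Fix a smooth real function $\chi$ on $X$ that is supported in $U(0,1)$ and equals $1$ near $0$, and let $M=\sup\|\chi''\|$. Define

$$Q(p,w)=\frac{1+w^2}2-\delta+\sum_{n=3}^{m-1}\beta_n\,\chi\Big(\frac{(p,w)-(p^n,w_n)}{\rho_n}\Big).$$

We require

$$\rho_n\le2^{-n-3},\qquad\|p^n\|_1-|w_n|>3\rho_n,\qquad M|\beta_n|<\mu\rho_n^2. \tag{3.1}$$

The first inequality makes the supports disjoint, and the third makes $Q'$ Lipschitz with constant $1+\mu$. On the $n$-th support the second inequality gives $\|Q'\|\le|w|+\rho_n\le\|p\|_1$, while elsewhere $\|Q'\|=|w|$. So (2.1) and (2.2) hold on all of $X$.

To meet (3.1), first let $\delta=0$. Then $\beta_n=\frac124^{-n}\xi_n(\xi_n-\xi_{n+1})$, where $\xi_3=1$. Since $\|p^3\|_1>7/8$, we can satisfy (3.1) for $n=3$ with a small $\rho_3$ and with $\xi_4=1+\tau$ for a small $\tau\in(0,1)$. Put $\rho_n=2^{-n-3}\tau$ for $n\ge4$.

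Keep $\xi_n=1+\tau$ until $2^{-n}\le\tau/16$. Then move $\xi_n$ vertically, in equal steps, to $\xi_m=(1+\tau)(1+i\sqrt3)$. Throughout, $|\xi_n|\le4$ and $|w_n|\le1-2^{-n}(1+\tau/2)$. Hence (3.1) holds if the steps are short enough. It persists for $\delta=te^{-i\pi/3}$ with small $t>0$, and then $\|F(0)\|=1/2$.

By the choice of the $\beta_n$, the Newton sequence reaches $(p^m,w_m)$. Its first component then keeps it outside all the supports. For $n\ge m$ we therefore have $1-w_n=s_ne^{i\pi/3}$, where $s_n$ is real and

$$s_{n+1}=\frac{s_n}2-\frac t{s_n}.$$

Either some $s_n$ vanishes and $F'(x_n)$ is singular, or $|s_{n+1}-s_n|\ge\sqrt{2t}$ for all $n\ge m$. In both cases method (1.2) fails, although (2.4) holds.
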